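# How Much of an Extension Ranking Is Needed? Lower Bounds for Social Rankings in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bengel, Buraglio, Maly and Skiba rank arguments by applying a Pareto-efficient social ranking function, such as lex-cel, to a ranking of sets of arguments. We determine how many ranks of this input such a function must read in the worst case. For $n$ arguments, the answer is $\Theta(n^2)$ for the admissible extension ranking, $\Theta(n^3)$ for the complete and preferred rankings, and $\Theta(n^4)$ for the grounded and semi-stable rankings. For these five rankings, we also show that semantically redundant attacks between self-attacking arguments can force any linear order on a constant fraction of the arguments, and that comparing two arguments can require $2^{\Omega(n)}$ queries to the extension ranking. For the conflict-free ranking, two ranks determine the whole input, yet lex-cel may first separate two arguments at rank $n-3$.

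## 1 Introduction

The classical semantics of abstract argumentation (Dung 1995) sort arguments into the skeptically accepted, the credulously accepted and the rejected ones. Bengel et al. (2025) refine this classification in two steps. They first order all sets of arguments by an *extension-ranking semantics* (Skiba et al. 2021), and assign to each set a *rank* based on the longest chain above it. A *social ranking function* then turns this information into a ranking of single arguments. If the best sets are the extensions, two axioms guarantee that the result refines the classical classification: *Pareto-efficiency* and *Independence from the worst set*. The *lexicographic excellence operator* (lex-cel) satisfies both.

The refinement property itself needs very little of the input. It already holds if we count, for each argument, the sets of rank 1 that contain it. One may therefore hope to improve the approach. Could lex-cel be cut off after a few ranks? Could another Pareto-efficient function get by with a few sets? Could it at least ignore attacks that never affect an extension?

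In this paper, we show that all three answers are negative for the admissible, complete, preferred, grounded and semi-stable extension rankings. Our lower bounds assume nothing about the social ranking function except Pareto-efficiency. The table gives our worst-case bounds for $n\ge7$ arguments.

| Extension ranking | Ranks needed for Pareto-efficiency | Ranks needed by lex-cel | Number of ranks |
|---|---|---|---|
| conflict-free | $2$ | between $n-3$ and $n-1$ | $n+1$ |
| admissible | $\Theta(n^2)$ | $\Theta(n^2)$ | $(\frac12+o(1))n^2$ |
| complete, preferred | $\Theta(n^3)$ | $\Theta(n^3)$ | $(\frac16+o(1))n^3$ |
| grounded, semi-stable | $\Theta(n^4)$ | $\Theta(n^4)$ | $\Theta(n^4)$ |

Thus, outside the conflict-free case, no Pareto-efficient function improves on the depth of lex-cel by more than a constant factor. These lower bounds hold without self-attacks. With self-attacks, the same construction shows that Pareto-efficiency can force all $m!$ orders of $m$ arguments within one strong equivalence class, and that the verdict on two arguments can depend on a single hidden set.

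Sections 2 and 3 give the definitions, and Section 4 contains the results. We compare them with earlier work in Section 5 and list what remains open in Section 6. The proofs of Theorems 1 and 2 are in the appendix.

## 2 Preliminaries

We use the definitions in the form given by Bengel et al. (2025).

**Abstract Argumentation Frameworks.** An *argumentation framework* (AF) is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by a member of $E$, and $E^-$ the set of arguments attacking a member of $E$. The set of arguments *defended* by $E$ is $\mathcal F(E)=\{a\mid \{a\}^-\subseteq E^+\}$. The *grounded extension* is the least fixed point of $\mathcal F$. Two distinct arguments are *adjacent* if one attacks the other.

The *kernel* of $F$ is obtained by deleting all attacks between two distinct self-attacking arguments. This is the c-kernel of Oikarinen and Woltran (2011). They show that AFs $F,F'$ with the same kernel are *strongly equivalent*: for every AF $G$, the unions $F\cup G$ and $F'\cup G$ have the same admissible, complete, preferred, grounded, semi-stable and stable extensions.

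**Extension-ranking Semantics.** Let $\mathcal F^*(E)$ be the least set $T\supseteq E$ with $\mathcal F(T)\setminus E^-\subseteq T$. The *base relations* are

$$
\begin{aligned}
CF(E)&=R\cap(E\times E), & UD(E)&=E\setminus\mathcal F(E),\\
DN(E)&=\mathcal F^*(E)\setminus E, & UA(E)&=A\setminus(E\cup E^+).
\end{aligned}
$$

In a disjoint union of AFs, each base relation is the union of its values in the components.

**Definition 1** (Skiba et al. 2021). Each extension-ranking semantics $\tau$ below is given by a list of $\delta=\delta(\tau)$ criteria.

| $\tau$ | Criteria | $\delta$ |
|---|---|---|
| r-cf | $CF(E)$ | 1 |
| r-ad | $CF(E),\ UD(E)$ | 2 |
| r-co | $CF(E),\ UD(E),\ DN(E)$ | 3 |
| r-pr | $CF(E),\ UD(E),\ A\setminus E$ | 3 |
| r-gr | $CF(E),\ UD(E),\ DN(E),\ E$ | 4 |
| r-sst | $CF(E),\ UD(E),\ DN(E),\ UA(E)$ | 4 |

We have $E\sqsupseteq^\tau_F E'$ if all criteria agree or if, at the first criterion that differs, the value for $E$ is a proper subset of the value for $E'$. In the second case we write $E\sqsupset^\tau_F E'$. A preorder of the form $\sqsupseteq^\tau_F$ is *$\tau$-realisable*.

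We write $\mathcal T=\{\text{r-ad},\text{r-co},\text{r-pr},\text{r-gr},\text{r-sst}\}$ and drop indices where possible.

The *support* $\operatorname{supp}(E)$ is the set of arguments that occur in $CF(E)$. It depends only on which arguments are adjacent and which attack themselves, and it does not change when we pass to the kernel.

**Lemma 1.** *We have $CF(E)\subseteq CF(E')$ iff $\operatorname{supp}(E)\subseteq\operatorname{supp}(E')$. If $CF(E)=CF(E')$ and $a$ is adjacent to a member of $E\cap E'$, then $a\in E$ iff $a\in E'$.*

*Proof.* The first claim follows from $CF(E)=CF(\operatorname{supp}(E))$. For the second, if $a$ lies in either set, then it lies in their common support. ∎

## 3 Social Ranking

A *social ranking function* $\xi$ maps each preorder on $2^A$ to a preorder on $A$. Applying it to $\sqsupseteq^\tau_F$ gives the argument-ranking semantics $\xi_\tau$. We write $Z+x$ for $Z\cup\{x\}$.

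**Definition 2.** The *rank* of $E$ is the largest number of sets in a chain $E_1\sqsupset\dots\sqsupset E_k=E$. Let $\theta_k(x)$ be the number of sets of rank $k$ that contain $x$. *Lex-cel* orders the arguments lexicographically by the vectors $(\theta_1(x),\theta_2(x),\dots)$, larger vectors first.

**Definition 3** (Pareto-efficiency). An argument $x$ *dominates* $y$ if $\operatorname{rank}(Z+x)\le\operatorname{rank}(Z+y)$ for all $Z\subseteq A\setminus\{x,y\}$, with strict inequality for some $Z$. A social ranking function is *Pareto-efficient for $\tau$* if, on every $\tau$-realisable preorder, it returns $x\succ y$ whenever $x$ dominates $y$.

Bengel et al. require this on all preorders. Requiring it only on realisable ones makes our lower bounds stronger.

Next, we measure how far down a function has to look. The *top-$k$ part* of a preorder is its restriction to the sets of rank at most $k$. It includes all comparisons between these sets, and it determines their ranks.

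**Definition 4** (Depth). Consider AFs with $n\ge2$ arguments.

- The *height* $H_\tau(n)$ is the largest rank that occurs.
- The *lex-cel depth* $L_\tau(n)$ is the largest $k$ that occurs as the first index with $\theta_k(x)\ne\theta_k(y)$ for two arguments $x,y$.
- The *Pareto depth* $P_\tau(n)$ is the least $k$ for which some function that is Pareto-efficient for $\tau$ gives the same output on any two $\tau$-realisable preorders with the same $n$ arguments and the same top-$k$ part.

Intuitively, $P_\tau(n)$ is the best depth that any replacement of lex-cel could achieve.

**Proposition 1.** $P_\tau(n)\le L_\tau(n)\le H_\tau(n)$.

*Proof.* Lex-cel is Pareto-efficient (Bengel et al. 2025, Theorem 7). Two arguments whose counts agree up to $L_\tau(n)$ have the same counts everywhere, so the top-$L_\tau(n)$ part determines its output. The second inequality is immediate. ∎

We compute ranks one class at a time. Fix $\tau\in\mathcal T$ and $\alpha\in\{\text{r-cf},\text{r-ad}\}$. An *$\alpha$-class* is an equivalence class of $\sqsupseteq^\alpha$. Its *height* is the largest number of sets in a strict $\tau$-chain inside it. The *offset* of a class $C$ is the largest total height of $C_1,\dots,C_j$ over all chains of classes $C_1\sqsupset^\alpha\dots\sqsupset^\alpha C_j\sqsupset^\alpha C$ with $j\ge0$.

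**Lemma 2.** *The rank of $E$ under $\tau$ is the offset of its $\alpha$-class plus the rank of $E$ inside this class.*

*Proof.* Sets in different $\alpha$-classes are compared by $\tau$ exactly as by $\alpha$. Hence the strict $\tau$-chains are exactly the concatenations of chains inside the classes of a strict $\alpha$-chain. ∎

## 4 Limits of Argument-ranking Semantics via Social Rankings

We study three questions about Pareto-efficient functions.

- **RQ1** How many ranks do they have to read?
- **RQ2** Can they treat strongly equivalent AFs alike?
- **RQ3** How many sets have to be inspected to evaluate them?

### The Conflict-free Case

The simplest ranking is an exception, as its first two ranks reveal all the others. The counts used by lex-cel can nevertheless agree almost to the end.

**Theorem 1.** *For $n\ge7$, an r-cf-realisable preorder on $n$ given arguments is determined by its top-2 part, and $P_{\text{r-cf}}(n)=2$. Moreover, $n-3\le L_{\text{r-cf}}(n)\le n-1$.*

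### Sufficient Depth

Although there are $2^n$ sets, there are only polynomially many ranks.

**Theorem 2.** *We have $H_{\text{r-sst}}(n)\le(n+1)\binom{n+3}{3}$, and $H_\tau(n)\le\binom{n+\delta}{\delta}$ for the other five semantics. Moreover, $H_{\text{r-cf}}(n)=n+1$, and $H_\tau(n)=(1+o(1))\,n^\delta/\delta!$ for $\tau\in\{\text{r-ad},\text{r-co},\text{r-pr}\}$.*

### Necessary Depth

For a lower bound we need two arguments that look alike near the top, although one dominates the other. The difficulty is that dominance concerns all $2^{n-2}$ sets $Z$. Moving one set can lengthen a chain and so change the ranks of many others. Moreover, defending an additional argument can help under $UD$ but hurt under $DN$. The following construction controls both effects.

**Definition 5** (Lock). A *lock* is an AF whose set of arguments $K$ is the disjoint union of $\{g\}$, $X=\{x_0,\dots,x_m\}$, $Y=\{y_1,\dots,y_m\}$, a nonempty set $W$ and a set $D$. With $B=Y\cup W\cup D$, we require:

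1. $g$ attacks every member of $B$.
2. Every member of $W$ attacks every member of $X$.
3. Each $y_i$ attacks $x_i$ and is attacked by every $x_j$ with $j\ne i$.
4. Every further attack goes from $D$ to $B$ or is a self-attack in $Y$.
5. Every *key*, that is, every $T\subseteq D$ with $W\subseteq T^+$, satisfies $\operatorname{supp}(T)=T$.

Every key *serves* $x_0$. A key serves $x_i$ with $i\ge1$ if it attacks $y_i$.

A *padded lock* is the disjoint union of a lock and an arbitrary AF, its *padding*. A set $E$ of its arguments is *open* if $E\cap D$ is a key. It is *penalised* if $E\cap K=T+x$ for a key $T$ and an $x\in X$ that $T$ does not serve.

Since $g$ is unattacked, no set defends a member of $B$, and $X$ is contained in the grounded extension. Every member of $X$ is adjacent to exactly the members of $Y\cup W$, and none attacks itself.

**Example 1.** Let $m=1$, $W=\{w\}$ and $D=\{d\}$, where $d$ attacks itself and $w$. The only key is $\{d\}$. It defends $x_0$, but it leaves $x_1$ exposed to $y_1$. So $\{d,x_1\}$ is penalised, and $\{d,x_0\}\sqsupset\{d,x_1\}$ under every $\tau\in\mathcal T$. By Lemma 5 below, $Z+x_0$ and $Z+x_1$ have equal rank for the other fifteen sets $Z$.

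For $S\subseteq K$, define

$$
U(S)=\begin{cases}S\cap B&\text{if } g\in S,\text{ or if } S \text{ is open and not penalised},\\ S&\text{otherwise.}\end{cases}
$$

**Lemma 3.** *Let $S\ne S'$ be sets of arguments of a lock with $CF(S)=CF(S')$.*

*(a) If $S$ is open, then $S\cap D=S'\cap D$, and $g\in S$ iff $g\in S'$.*

*(b) $UD(S)=U(S)$.*

*(c) If also $UD(S)=UD(S')$, then $DN(S)\subseteq DN(S')$ iff $S'\subseteq S$.*

*Proof.* (a) By condition 5, $S\cap D\subseteq\operatorname{supp}(S)\subseteq S'$. So $S'$ is open, and by symmetry both sets meet $D$ in the same key. This key is nonempty and $g$ is adjacent to its members, so Lemma 1 gives the claim about $g$.

(b) Members of $B$ are never defended, and $g$ always is. If $g\in S$, then $S$ defends all of $X$. If $g\notin S$ and $S$ is not open, then $S$ fails to attack some member of $W$ and defends no member of $X$.

Now let $S$ be open with $g\notin S$. The claim is clear if $S\cap X=\emptyset$, so let $x\in S\cap X$. Suppose that $S$ contains some $c\in Y\cup W$. Then $x,c\in\operatorname{supp}(S)\subseteq S\cap S'$. By Lemma 1, the two sets agree on $X\cup Y\cup W$, and (a) gives $S=S'$, a contradiction. Hence $S=T\cup X'$ for a key $T$ and some $X'\subseteq X$. If $|X'|\ge2$, then $S$ attacks all of $Y\cup W$ and defends $X'$. If $X'=\{x\}$, then $S$ defends $x$ iff $T$ serves $x$.

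(c) It suffices to show $\mathcal F^*(S)=\mathcal F^*(S')$. As members of $B$ are never defended, both sets meet $B$ in the same set $B'$, and $\mathcal F^*$ adds no member of $B$. If $B'$ met $Y\cup W$, the two sets would agree on $X+g$ by Lemma 1 and be equal. So $B'\subseteq D$. In particular, no member of $X$ attacks $S$ or $S'$.

If $B'=\emptyset$, then $g$ attacks neither set, and both closures are $X+g$. Otherwise, by Lemma 1, $g$ lies in both sets or in neither. If it lies in both, both closures are $B'\cup X\cup\{g\}$. If it lies in neither, then $B'$ is a key, since otherwise (b) would give $S=UD(S)=UD(S')=S'$. In this case $g$ attacks both sets and is never added. The key defends $x_0$, and together with $x_0$ it defends all of $X$. So both closures are $B'\cup X$. ∎

It follows that penalised sets are the only source of asymmetry among the members of $X$.

**Lemma 4.** *Let $\tau\in\mathcal T$, let $F$ be a padded lock, and let $E,E'\subseteq A$.*

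*(a) Let $\pi$ swap two members of $X$. Suppose that $E$ is penalised iff $\pi E$ is, and likewise for $E'$. Then $E\sqsupseteq_F E'$ iff $\pi E\sqsupseteq_F\pi E'$.*

*(b) Let $F'$ be a padded lock with the same $g,X,Y,W,D$, the same padding and the same kernel. Suppose that each of $E,E'$ is penalised in $F$ iff it is penalised in $F'$. Then $E\sqsupseteq_F E'$ iff $E\sqsupseteq_{F'}E'$.*

*Proof.* Let $S=E\cap K$ and $S'=E'\cap K$. We claim that the comparison of $E$ and $E'$ does not change if we replace the contributions

$$CF(S),\ UD(S),\ DN(S),\ UA(S)\qquad\text{by}\qquad \operatorname{supp}(S),\ U(S),\ K\setminus S,\ \emptyset,$$

and likewise for $S'$. This is clear if $S=S'$, so let $S\neq S'$. Lemma 1 justifies the first replacement. The criterion $UD$ is consulted only if $CF(S)=CF(S')$, and then Lemma 3(b) applies to both sets. The criterion $DN$ is consulted only if also $UD(S)=UD(S')$, and then Lemma 3(c) applies in both directions. In that case $DN(S)\ne DN(S')$, so a fourth criterion is never consulted. This proves the claim.

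Under the assumptions of (a), the new criteria commute with $\pi$, because $\pi$ preserves adjacency, self-attacks and openness. Under those of (b), they have the same values in $F$ and $F'$, because the kernel determines the supports and the keys. ∎

Crucially, this local symmetry carries over to the ranks.

**Lemma 5.** *Let $\tau\in\mathcal T$. In a padded lock, let $x,x'\in X$ be distinct and let $Z\subseteq A\setminus\{x,x'\}$.*

*(a) If $Z+x'$ is penalised and $Z+x$ is not, then $Z+x\sqsupset Z+x'$.*

*(b) If both or neither are penalised, then they have the same rank.*

*Consequently, $x$ dominates $x'$ iff the keys serving $x'$ form a proper subset of the keys serving $x$. If the same keys serve both, then lex-cel ties them.*

*Proof.* (a) Here $Z\cap K$ is a key that serves $x$ but not $x'$. The two sets have the same conflicts, and $UD(Z+x')=UD(Z+x)+x'$.

(b) Let $\pi$ swap $x$ and $x'$, and put $E=Z+x$. The map $\pi$ permutes the r-cf-classes and preserves their order.

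We first show that it preserves their heights. If a class $C$ contains a penalised set, then the common support of its sets avoids $X$, so $\pi C=C$. If $C$ contains no penalised set, then neither does $\pi C$, as otherwise $\pi C=\pi\pi C=C$. In this case $\pi$ is an order isomorphism from $C$ to $\pi C$ by Lemma 4(a). So $\pi$ preserves all heights, and therefore all offsets.

Now let $C$ be the r-cf-class of $E$. If $C$ contains no penalised set, the isomorphism just found and Lemma 2 prove the claim. Otherwise $\pi C=C$, and by Lemma 3(a) all sets in $C$ omit $g$ and meet $D$ in the same key $T$. There are two cases.

*Case 1: $T$ serves both or neither of $x,x'$.* Then a set in $C$ is penalised iff its image is. So $\pi$ is an order automorphism of $C$, and Lemma 2 applies again.

*Case 2: $T$ serves exactly one of them.* The assumption of (b) gives $Z\cap K\ne T$. Since $x\notin\operatorname{supp}(E)$, the set $Z$ avoids $Y\cup W$. Hence $Z$ contains a third member of $X$, and neither $E$ nor $\pi E$ is penalised. By Lemma 3(b), the r-ad-class $C'$ of $E$ consists of the non-penalised sets in $C$ that agree with $E$ on $B$ and have the same undefended padding arguments as $E$. So $\pi$ maps $C'$ onto itself, and it is an order automorphism of $C'$ by Lemma 4(a). Lemma 2 with $\alpha=\text{r-ad}$ gives $\operatorname{rank}(E)=\operatorname{rank}(\pi E)$.

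The last two claims follow because exactly one of $Z+x$ and $Z+x'$ is penalised precisely when $Z\cap K$ is a key serving exactly one of $x,x'$. ∎

It remains to push the open sets far down. For $s\ge1$, we call a padded lock *$s$-deep for $\tau$* if the following conditions hold.

- We have $W=\{w_1,\dots,w_{s+1}\}$, and $D$ contains distinct arguments $d_1,\dots,d_{s+1}$. The only member of $D$ attacking $w_i$ is $d_i$, and $d_i$ attacks $d_{i+1}$ for $i\le s$.
- The padding has a component that consists of an argument $u$ attacking $q_1,\dots,q_s$. It also has isolated arguments $e_1,\dots,e_s$.
- If $\delta=4$, the padding has $s$ further components, each consisting of two mutually attacking arguments $f_i,f_i'$.

**Lemma 6.** *Let $\tau\in\mathcal T$. In a padded lock that is $s$-deep for $\tau$, the top-$s^\delta$ part is determined by the restriction of $\sqsupseteq^\tau$ to the sets that are not open.*

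*Proof.* For $i,j,l,r\in\{1,\dots,s\}$, let

$$E(i,j,l,r)=\{d_1,\dots,d_i\}\cup\{q_1,\dots,q_j\}\cup\{e_{l+1},\dots,e_s\}\cup\Phi_r.$$

Here $\Phi_r=\{f_1,\dots,f_r\}$ for r-gr, $\Phi_r=\{f_{r+1},\dots,f_s\}$ for r-sst, and $\Phi_r=\emptyset$ otherwise. The criteria behave as follows.

- $CF$ depends only on $i$ and grows strictly with it.
- $UD$ equals $\{d_1,\dots,d_i,q_1,\dots,q_j\}$.
- For fixed $i,j$, the value of $DN$ consists of $e_1,\dots,e_l$ and a fixed set of other arguments, as the pairs $f_t,f_t'$ contribute nothing. The complement of the set also grows strictly with $l$.
- For fixed $i,j,l$, the fourth criterion of r-gr or r-sst grows strictly with $r$.

Varying the first $\delta$ indices in lexicographic order therefore gives a strictly descending chain of $s^\delta$ sets. An open set contains $d_1,\dots,d_{s+1}$, so its conflicts strictly include those of each set in the chain. Its rank thus exceeds $s^\delta$.

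Finally, if $E'\sqsupseteq E$ and $E'$ is open, then $E'\cap D\subseteq\operatorname{supp}(E')\subseteq E$, so $E$ is open. Hence the rank of a set that is not open can be computed among such sets alone. ∎

We can now answer RQ1.

**Theorem 3.** *Let $\tau\in\mathcal T$, $n\ge13$ and $s=\lfloor(n-7)/6\rfloor$. There are two AFs on the same $n$ arguments whose $\tau$-rankings have the same top-$s^\delta$ part, such that $x_0$ dominates $x_1$ in the first and $x_1$ dominates $x_0$ in the second. They have no self-attacks, and they are acyclic if $\delta\le3$. Consequently,*

$$P_\tau(n),\ L_\tau(n),\ H_\tau(n)\in\Theta(n^{\delta(\tau)}).$$

*Proof.* Let $F$ be the $s$-deep padded lock with $m=1$, $D=\{d_1,\dots,d_{s+1}\}$, and only the required arguments and attacks. Its only key is $D$, which satisfies condition 5. It has at most $6s+7$ arguments, and we add isolated ones to reach $n$. Its only cycles are the pairs $f_i,f_i'$.

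The key serves $x_0$ but not $x_1$, so $x_0$ dominates $x_1$ by Lemma 5. Let $F'$ arise from $F$ by swapping the names $x_0$ and $x_1$. Then $x_1$ dominates $x_0$ in $F'$. Penalised sets are open, so by Lemma 4(a) the two rankings agree on the sets that are not open. By Lemma 6, they have the same top-$s^\delta$ part.

A function that is Pareto-efficient for $\tau$ must give different outputs on these rankings. Hence $P_\tau(n)>s^\delta$. Proposition 1 and Theorem 2 give the remaining bounds. ∎

### Strongly Equivalent Frameworks

Strongly equivalent AFs have the same extensions however the debate continues. One might therefore expect an extension-based ranking to treat them alike. In answer to RQ2, Pareto-efficiency can force their rankings to disagree arbitrarily on a constant fraction of the arguments.

**Theorem 4.** *For every $m\ge1$ there is a set $A\supseteq\{x_1,\dots,x_m\}$ of $9m+5$ arguments, and for every preorder $\succcurlyeq$ on $\{x_1,\dots,x_m\}$ an AF $F_\succcurlyeq$ on $A$, such that the following holds for all $\tau\in\mathcal T$.*

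1. *All $F_\succcurlyeq$ have the same kernel, and $x_1,\dots,x_m$ lie in their grounded extension.*
2. *Their $\tau$-rankings have the same top-$m^\delta$ part.*
3. *In $F_\succcurlyeq$, the argument $x_i$ dominates $x_j$ iff $x_i\succcurlyeq x_j$ and $x_j\not\succcurlyeq x_i$.*

*Thus every function that is Pareto-efficient for $\tau$ reproduces all strict comparisons of $\succcurlyeq$. If $\succcurlyeq$ is total, lex-cel returns exactly $\succcurlyeq$ on $\{x_1,\dots,x_m\}$.*

*Proof.* Take an $m$-deep padded lock that includes the pairs $f_i,f_i'$ and has $X=\{x_0,\dots,x_m\}$ and $D=\{d_1,\dots,d_{m+1},v_1,\dots,v_m\}$. Beyond the required attacks, all $v_t$ and $y_i$ attack themselves, and

$$v_t\text{ attacks }y_i\quad\text{iff}\quad x_i\succcurlyeq x_t.$$

The lock has $5m+4$ arguments and the padding has $4m+1$. The keys are the subsets of $D$ that contain all $d_i$, so condition 5 holds.

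The attacks that depend on $\succcurlyeq$ join self-attacking arguments, which gives item 1. Item 2 follows from Lemmas 4(b) and 6.

If $x_i\succcurlyeq x_j$, then by transitivity every key serving $x_j$ serves $x_i$. Otherwise the key $\{d_1,\dots,d_{m+1},v_j\}$ serves $x_j$ but not $x_i$. Lemma 5 now gives item 3 and the claim about lex-cel. ∎

### A Single Set Can Decide

For RQ3, we allow an algorithm to inspect sets at any depth. It is given the kernel of an AF, and hence knows all its extensions. A *query* names two sets and returns their ranks and their comparison under $\sqsupseteq^\tau$. Computation between queries is free.

**Theorem 5.** *Let $\tau\in\mathcal T$, let $\xi$ be Pareto-efficient for $\tau$, and let $k\ge1$. Suppose that a randomised algorithm decides whether $\xi_\tau$ ranks one given argument strictly above another, with error probability at most $1/3$ on every AF with $3k+8$ arguments. Then it makes at least $2^k/6$ queries in the worst case.*

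*Proof.* Let $F_0$ be the lock without padding that has $m=3$, $W=\{w_1,\dots,w_k\}$, $D=\{d_1,d_1',\dots,d_k,d_k'\}$ and the following further attacks. All members of $D\cup Y$ attack themselves. Both $d_j$ and $d_j'$ attack $w_j$. Every member of $D$ attacks $y_1$ and $y_2$. Then every key serves $x_0,x_1,x_2$, and no key serves $x_3$.

There are $2^k$ minimal keys $T$, each containing one member of every pair $d_j,d_j'$. For such a $T$ and $i\in\{1,2\}$, obtain $F_{T,i}$ by deleting the attacks from $T$ to $y_i$. This preserves the kernel. In $F_{T,i}$, the only key that does not serve $x_i$ is $T$. So $x_{3-i}$ dominates $x_i$ by Lemma 5.

The only newly penalised set is $T+x_i$. By Lemma 4(b), all comparisons that do not involve this set are the same in $F_0$ and $F_{T,i}$.

We claim that all other sets also keep their ranks. The only r-cf-class whose order changes is $C=\{T\cup X'\mid X'\subseteq X\}$. In both AFs, the penalised sets of $C$ are pairwise incomparable and lie below all its other sets.

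- Under r-ad, the non-penalised sets have rank 1 inside $C$, and the penalised ones have rank 2.
- Under the other four semantics, the non-penalised sets are ordered by inclusion, larger sets first, by Lemma 3(c) or the definition of r-pr. They include $T$, $T+x_0$ and all $T\cup X'$ with $|X'|\ge2$. So a non-penalised set $T\cup X'$ has rank $5-|X'|$ inside $C$, and a penalised set has rank 6.

Since $T+x_3$ is penalised in both AFs, the height of $C$ does not change. The claim follows from Lemma 2.

Suppose that the algorithm makes at most $q$ queries. Fix its random choices and run it on $F_0$, asking whether $x_1\succ x_2$. It names at most $2q$ sets. For all but at most $2q$ minimal keys $T$, it names neither $T+x_1$ nor $T+x_2$. For each such $T$, its runs on $F_{T,1}$ and $F_{T,2}$ coincide, while the correct answers differ. Averaging over $T$, $i$ and the random choices gives

$$\tfrac13\ \ge\ \tfrac12\left(1-2q/2^k\right),$$

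and so $q\ge2^k/6$. ∎

## 5 Related Work

The closest work is that of Bengel et al. (2025), who introduced the rank, the Pareto axiom and the notion of realisability used here. Their Proposition 2 shows that, under r-cf, compatibility with credulous acceptance forces a social ranking function to overrule arbitrarily large majorities of sets. Our results concern the opposite question, namely which information cannot be ignored. The extension rankings are due to Skiba et al. (2021; 2025), and lex-cel is due to Bernardi, Lucchetti and Moretti (2019). We are not aware of earlier lower bounds on depth or queries in this setting.

Reducing the information needed by lex-cel has been studied outside argumentation. Ravier et al. (2024) elicit necessary winners from incomplete rankings, and Fritz and Moretti (2026) compute lex-cel from the minimal coalitions of a monotonic ranking. In an arbitrary preorder, a decisive set is easy to hide because it can be moved freely. A realisable preorder is described by only $n^2$ bits, so general lower bounds do not transfer.

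Our examples also apply to the ceteris paribus majority of Haret et al. (2018), which compares the number of sets $Z$ with $Z+x\sqsupset Z+y$ to the number with the reverse relation. By Lemma 5, the first number is positive and the second is zero whenever $x$ dominates $y$ within $X$.

Two ingredients have precedents. The hidden choice of one element from each of $k$ pairs in Theorem 5 follows Angluin's (1988) lower bound for learning monotone formulas. The example for Theorem 1 uses two vertex sets whose deletions give isomorphic graphs although no symmetry exchanges them, in the spirit of pseudo-similar vertices (Harary and Palmer 1966). We also note that, without self-attacks, the generating function of the r-cf-ranks is, up to a shift, a specialisation of the subgraph component polynomial of Tittmann, Averbouch and Makowsky (2011).

## 6 Conclusion

For the five extension rankings in $\mathcal T$, Pareto-efficiency demands far more than the refinement property it helps to guarantee. Refinement needs only the extensions. Pareto-efficiency needs $\Theta(n^\delta)$ ranks and exponentially many queries in the worst case, and it rules out invariance under strong equivalence. Avoiding these costs requires weakening the axiom or changing the extension ranking.

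Some quantitative gaps remain. We have not determined the leading constants of $P_\tau$ and $L_\tau$ for $\tau\in\mathcal T$, or those of $H_{\text{r-gr}}$ and $H_{\text{r-sst}}$. Three values remain possible for $L_{\text{r-cf}}(n)$. It is also open whether the exponent in Theorem 5 can be raised above $n/3$ to $n-o(n)$.

## References

Angluin, D. 1988. Queries and Concept Learning. *Machine Learning* 2.

Bengel, L.; Buraglio, G.; Maly, J.; and Skiba, K. 2025. An Extension-Based Argument-Ranking Semantics: Social Rankings in Abstract Argumentation. In *Proc. AAAI*. Long version: arXiv:2412.13632.

Bernardi, G.; Lucchetti, R.; and Moretti, S. 2019. Ranking Objects from a Preference Relation over Their Subsets. *Social Choice and Welfare* 52(4).

Dung, P. M. 1995. On the Acceptability of Arguments and Its Fundamental Role in Nonmonotonic Reasoning, Logic Programming and n-Person Games. *Artificial Intelligence* 77(2).

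Fritz, F.; and Moretti, S. 2026. Lexicographic Social Ranking on Monotonic Coalitional Rankings. arXiv:2608.24596.

Harary, F.; and Palmer, E. M. 1966. On Similar Points of a Tree. *Journal of Mathematics and Mechanics* 15.

Haret, A.; Khani, H.; Moretti, S.; and Öztürk, M. 2018. Ceteris Paribus Majority for Social Ranking. In *Proc. IJCAI*.

Oikarinen, E.; and Woltran, S. 2011. Characterizing Strong Equivalence for Argumentation Frameworks. *Artificial Intelligence* 175(14–15).

Ravier, A.; Konieczny, S.; Moretti, S.; and Viappiani, P. 2024. Social Ranking under Incomplete Knowledge: Elicitation of the Lex-cel Necessary Winners. In *Proc. SUM*.

Skiba, K.; Rienstra, T.; Thimm, M.; Heyninck, J.; and Kern-Isberner, G. 2021. Ranking Extensions in Abstract Argumentation. In *Proc. IJCAI*.

Skiba, K.; Rienstra, T.; Thimm, M.; Heyninck, J.; and Kern-Isberner, G. 2025. Extension-ranking Semantics for Abstract Argumentation. arXiv:2504.21683.

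Tittmann, P.; Averbouch, I.; and Makowsky, J. A. 2011. The Enumeration of Vertex Induced Subgraphs with Respect to the Number of Components. *European Journal of Combinatorics* 32(7).

## Appendix

### Proof of Theorem 1

We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise. Components of a set are taken with respect to adjacency. A component is *looped* if it contains a self-attacking argument, and *loop-free* otherwise.

*A formula for the rank.* Let $\rho(E)$ be $|E|$ minus the number of loop-free components of $E$. We claim that $\operatorname{rank}(E)=\rho(E)+1$ under r-cf. If $v\notin Z$ is adjacent to $p$ loop-free components of $Z$, then

$$\rho(Z+v)-\rho(Z)=p+[v\text{ attacks itself or is adjacent to a looped component of }Z].\tag{1}$$

This difference is positive if $v$ creates a new conflict, and zero otherwise. Hence $\rho(E)=\rho(\operatorname{supp}(E))$, and by Lemma 1, $CF(E')\subsetneq CF(E)$ implies $\rho(E')<\rho(E)$. So $\operatorname{rank}(E)\le\rho(E)+1$.

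Conversely, let $\rho(E)>0$ and choose a component that contains an attack. If it is a single argument, delete it. Otherwise take a spanning tree of the component, rooted at a self-attacking argument if there is one, and delete a leaf other than the root. This removes a conflict and lowers $\rho$ by exactly one. The claim follows by induction.

*Pareto depth.* An argument attacks itself iff its singleton has rank 2. Two arguments without self-attacks are non-adjacent iff their pair has rank 1. If exactly one of them attacks itself, they are non-adjacent iff their pair has rank 2. So the top-2 part determines all supports, and by Lemma 1 the whole preorder. Hence $P_{\text{r-cf}}(n)\le2$.

Now let the only attacks be $(a,a)$, $(b,b)$ and $(c,b)$. Then $\rho(Z+b)=\rho(Z+a)+[c\in Z]$ for all $Z\subseteq A\setminus\{a,b\}$, so $a$ dominates $b$. Replacing $(c,b)$ by $(c,a)$ reverses the dominance and preserves the top-1 part. Hence $P_{\text{r-cf}}(n)=2$.

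*Upper bound for lex-cel.* For distinct arguments $a,b$, let

$$\Delta(t)=\sum_k\big(\theta_k(a)-\theta_k(b)\big)t^{k-1}=\sum_{Z\subseteq A\setminus\{a,b\}}\big(t^{\rho(Z+a)}-t^{\rho(Z+b)}\big).$$

This polynomial has degree at most $n-1$ and satisfies $\Delta(1)=0$. If it is nonzero, it therefore has a nonzero term of degree at most $n-2$. So $L_{\text{r-cf}}(n)\le n-1$.

*Lower bound for lex-cel.* Let $N=n-6$. Take a path $c_1,c_2,c_3,c_4$ in which $c_1$ and $c_3$ attack themselves, and a path $z_1,\dots,z_N$ in which $z_N$ attacks itself. Let $a$ be adjacent to $z_1$ and to the members of $I_a=\{c_1,c_2\}$. Let $b$ be adjacent to $z_1$ and to the members of $I_b=\{c_3,c_4\}$. The directions of the attacks are irrelevant.

Split $Z$ into its parts $Z_1$ and $Z_2$ on the first and second path. For $v\in\{a,b\}$, at most one component of $Z_1$ meets $I_v$. So (1) gives

$$\rho(Z+v)=\rho(Z_1)+\rho(Z_2)+[Z_1\cap I_v\ne\emptyset]+[z_1\in Z_2]-\varepsilon_v(Z).$$

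Here $\varepsilon_v(Z)=1$ if $Z_2$ is the whole second path and a looped component of $Z_1$ meets $I_v$, and $\varepsilon_v(Z)=0$ otherwise.

Deleting either $I_a$ or $I_b$ from the first path leaves two adjacent arguments, exactly one of which attacks itself. So the sum of $t^{\rho(Z_1)}$ over the sets $Z_1$ avoiding $I_v$ is the same for $v=a$ and $v=b$. The same then holds for the sum $G(t)$ over the sets meeting $I_v$. Without the terms $\varepsilon_v$, we would thus have $\Delta=0$.

The sets $Z_1$ in which a loop-free component meets $I_a$ are $\{c_2\}$ and $\{c_2,c_4\}$. They contribute $2$ to $G(t)$. For $I_b$, the corresponding sets are $\{c_4\}$, $\{c_2,c_4\}$, $\{c_1,c_4\}$ and $\{c_1,c_2,c_4\}$. They contribute $2+t+t^2$. The whole second path has $\rho=N$, so

$$\Delta(t)=\big(t^{N+1}-t^{N+2}\big)\Big(\big(G(t)-2\big)-\big(G(t)-2-t-t^2\big)\Big)=t^{N+2}-t^{N+4}.$$

The counts of $a$ and $b$ therefore first differ at rank $N+3=n-3$. ∎

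### Proof of Theorem 2

*Upper bounds.* Let $\tau\ne\text{r-sst}$. For a set $E$ with support $S$, let $M(E)$ consist of the arguments outside $S$ that attack a member of $S$, but attack no member of $S\setminus UD(E)$. This set is determined by $CF(E)$ and $UD(E)$, and $M(E)\subseteq E^-\setminus E$. Define

$$
\begin{aligned}
J_1(E)&=S,\\
J_2(E)&=(UD(E)\setminus S)\cup M(E),\\
J_3(E)&=A\setminus(E\cup M(E))\ \text{ for r-pr, and }\ J_3(E)=DN(E)\ \text{ otherwise},\\
J_4(E)&=E\setminus(S\cup UD(E)).
\end{aligned}
$$

These sets are pairwise disjoint, since $DN(E)$ avoids $E\cup E^-$.

Suppose that $E\sqsupset E'$ is decided by criterion $j$. Then $J_i(E)=J_i(E')$ for $i<j$, and we claim that $J_j(E)\subsetneq J_j(E')$. This follows from Lemma 1 for $j=1$ and from the definitions for $j=3,4$.

For $j=2$, the two sets have the same support $S$, and $UD(E)\subsetneq UD(E')$ gives $J_2(E)\subseteq J_2(E')$. Choose $v\in UD(E')\setminus UD(E)$. If $v\notin S$, it witnesses strictness. If $v\in S$, it has an attacker $y$ that is attacked by $E$ but not by $E'$. We have $y\notin S$, since otherwise the attack from $E$ on $y$ would belong to $CF(E)=CF(E')$. As $E'$ defends no argument attacked by $y$, we have $y\in M(E')$, and in particular $y\notin E$. As $E$ defends $v$, we have $y\notin M(E)$. So $y$ witnesses strictness.

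Along a strictly descending chain, the vector $(|J_1|,\dots,|J_\delta|)$ therefore increases lexicographically. Its entries sum to at most $n$, and there are $\binom{n+\delta}{\delta}$ such vectors.

An r-sst-chain passes through at most $\binom{n+3}{3}$ equivalence classes of r-co. Inside each class, $UA$ grows strictly, so the chain has at most $n+1$ sets there.

*Lower bounds.* For r-cf, a framework of $n$ self-attacking arguments has a chain of $n+1$ sets.

For the other cases, let $t=\lfloor\sqrt{n+1}\rfloor-1$, so that $t(t+2)\le n$. Take $t$ disjoint blocks. In each block, an argument $a$ attacks an argument $b$, which attacks $t$ ordered leaves. Any remaining arguments are isolated and are left out of all sets below. For $0\le c\le t$, consider the following subsets of a block:

- $\mathsf C(c)$ consists of $b$ and the first $c$ leaves. It has $c$ conflicts.
- $\mathsf U(c)$ consists of the first $c$ leaves. It is conflict-free and defends none of them.
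- $\mathsf N(c)$ consists of $a$ and all but the first $c$ leaves. Its values of $CF$ and $UD$ are empty, and $DN$ consists of the omitted leaves.

For $1\le j_1<j_2<j_3\le t$ and $c_1,c_2,c_3\in\{1,\dots,t\}$, form the set whose parts in the successive blocks are

$$\mathsf C(t),\dots,\mathsf C(t),\underbrace{\mathsf C(c_1)}_{j_1},\mathsf U(t),\dots,\mathsf U(t),\underbrace{\mathsf U(c_2)}_{j_2},\mathsf N(t),\dots,\mathsf N(t),\underbrace{\mathsf N(c_3)}_{j_3},\mathsf N(0),\dots,\mathsf N(0).$$

Order these sets lexicographically by $(j_1,c_1,j_2,c_2,j_3,c_3)$. The value of $CF$ depends only on $(j_1,c_1)$ and grows strictly with this pair. With this pair fixed, $UD$ depends only on $(j_2,c_2)$ and grows strictly with it. With both pairs fixed, $DN$ and the complement grow strictly with $(j_3,c_3)$.

This gives a chain of $\binom t3t^3=(\frac16+o(1))n^3$ sets for r-co and r-pr. For r-ad, we use $\mathsf N(0)$ in all blocks after $j_2$ and obtain a chain of $\binom t2t^2=(\frac12+o(1))n^2$ sets. ∎
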